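\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\ebf}{e^{\mathrm{bf}}}
\newcommand{\eff}{e^{\mathrm{ff}}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Pw}{P_{\mathrm w}}
\newcommand{\Pg}{P_{\mathrm g}}
\newcommand{\Pp}{P_{\mathrm p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[The Complexity of Heat Losses in District Heating Networks]
{Beating the Lossless Model of Meshed District Heating Networks by Any Constant Factor Is PPAD-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the complexity of stationary district heating networks with cycles and a single depot. The coarsest model of the standard catalog ignores heat losses and yields the consumer flows in closed form. We prove that, for every fixed $\gamma\in(0,1)$, it is PPAD-hard to find flows whose total mismatch between delivered and demanded heat is at most $1-\gamma$ times that of this formula. This holds even if the admitted mismatch is a fixed fraction, depending on~$\gamma$, of the total demand. Conversely, reaching any positive tolerance is in PPAD.

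We also show that there is a constant $\eps>0$ for which it is PPAD-hard to satisfy the pipe energy equations with average error~$\eps$ and the other equations exactly. This is the task that adaptive catalog-based methods are designed for. With a limited amount of free waste heat, it is NP-hard to approximate the operating cost by such points within any constant factor.

The proofs rest on a realization theorem: the heat losses of a passive pipe network can approximate any suitably bounded, bias-free ReLU network of constant depth in the consumer flows. The hard instances are artificial, with many cycles and nodes of high degree.
\end{abstract}

\keywords{District heating networks, Model catalogs, Computational complexity, Inapproximability}
\subjclass[2020]{90C35, 90C60, 90C90, 68Q17}

\maketitle

\section{Introduction}

District heating makes waste heat and surplus renewable energy available to households. Every plan for operating such a network depends on a basic computation: one has to determine how much water each consumer needs. If the pipes lose no heat, this is a single division per consumer. Otherwise the question is circular. The consumer flows determine the pipe flows, these determine how much the water cools, and colder water forces the consumers to draw more.

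In this paper, we ask how much of this feedback an efficient algorithm can resolve. Our starting point is the work of D\"anschel, Mehrmann, Roland, and Schmidt~\cite{DMRS}, which builds on a method for gas networks~\cite{MSS}. They arrange three pipe models in a catalog, start with the lossless one, and refine models and grids until the energy error, averaged over all pipes, is below a tolerance. They establish finite termination under additional assumptions, and their experiments reduce the initial error by about four orders of magnitude. There are reasons to hope for a polynomial running time. There is only one depot, the hydraulic equations form a convex problem~\cite{Collins}, and a tolerance on the average even allows a fixed fraction of the pipes to be modeled incorrectly.

The literature on these networks concentrates on models and algorithms. Nonlinear optimization approaches are given in~\cite{KMS,Hari}, and global optimization is studied in~\cite{PRSU}. For the related mixing of gases, existence of stationary states on networks with at most one cycle is shown in~\cite{USG}. Hardness results are known for potential-based flows with switches~\cite{GPSSS}, for bookings in gas networks~\cite{Thu}, and for AC power flow~\cite{BV}. They concern the existence of a state within given bounds, or its existence for a whole set of loads. We are not aware of a hardness result for a physical network that tolerates a constant average error and applies when a solution is guaranteed to exist.

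Our contribution is a sharp negative answer for general meshed networks. It is stated in terms of the class \PPAD~\cite{Pap}, whose complete problems include the computation of Brouwer fixed points and of Nash equilibria~\cite{CDT} and are not believed to be solvable in polynomial time. The lossless model leaves a certain mismatch between delivered and demanded heat. We show that removing any fixed percentage of it is \PPAD-hard, and thus as hard as reducing it to an arbitrary positive tolerance (Theorem~\ref{thm:sharp}). For a sufficiently small constant~$\eps$, it is also \PPAD-hard to meet the average tolerance of~\cite{DMRS}, or to come within relative distance~$\eps$ of a stationary state (Theorem~\ref{thm:average}). Finally, if a limited amount of waste heat is free, it is \NP-hard to approximate the operating cost within any constant factor, even when this tolerance is granted (Theorem~\ref{thm:cost}). The instances have identical consumers, a fixed supply temperature, and no bounds on pipe flows or pressures.

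The main tool is Theorem~\ref{thm:real}, which builds a network whose heat losses approximate a prescribed ReLU network of constant depth. Pipes with very small flows evaluate the function by means of the quadratic friction law. A new cooling gadget then uses one small flow many times and so turns it into a large heat loss. Pairs of opposite signals and layers of decreasing conductance are also used for electrical circuits by Scellier and Mishra~\cite{SM}, who have diodes and amplifiers at their disposal. Hardness of fixed points under a constant average error goes back to Rubinstein~\cite{Rub}, who uses error-correcting codes. We need a version of constant depth with a sharp threshold and derive it from the \textsc{Pure-Circuit} problem~\cite{DFHM}. For systems of local constraints, robustness against a fraction of violated constraints is the subject of the PCP conjecture for \PPAD{} formulated in~\cite{BPR}. We use neither this statement nor the PCP theorem, because the hydraulic equations, which are not relaxed, perform a nonlocal computation for us.

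Section~\ref{sec:model} recalls the model. Section~\ref{sec:error} relates the error measures and proves the upper bound. The realization theorem is proved in Section~\ref{sec:real} and the hardness results in Section~\ref{sec:hard}. Section~\ref{sec:concl} lists open questions.

\section{Modeling}\label{sec:model}

We use the stationary model of~\cite{DMRS} with horizontal pipes and a prescribed supply temperature. The forward-flow part is a connected directed multigraph $G=(V,A)$ with $m$ pipes that contains the outlet~$s$ of the depot. Consumer $j\in\{1,\dots,K\}$ draws a volume flow $d_j>0$ from a node $c_j\in V$. The water returns through a connected backward-flow part to the inlet~$r$ of the depot. We write $D=\sum_jd_j$.

The internal energy density~$e$ is shifted and scaled so that $e=0$ at soil temperature and $e=1$ at the outlet of the depot. Pressures are measured in the same unit. By the quadratic state equation of~\cite{DMRS}, the excess of the temperature over that of the soil is proportional to
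\[
 g(e)=e+\vartheta e^2,\qquad \vartheta\ge0 .
\]
Consumers accept water with energy at least~$\eff$ and return it with energy~$\ebf$, where $0<\ebf<\eff<1$. We set
\[
 \Delta=1-\ebf,\qquad \dmax=\frac{\Delta}{\eff-\ebf}>1 .
\]
The numbers $\vartheta,\ebf,\eff$ are arbitrary but fixed rationals, and all constants may depend on them. The remaining data are rational and form the input.

\subsection{Pipes}

A pipe $a=(u,v)$ has a resistance $R_a>0$ and a heat transfer coefficient $\kappa_a>0$. For length~$L_a$ and diameter~$\delta_a$, they are proportional to $L_a\delta_a^{-5}$ and $L_a\delta_a$, so every positive pair occurs. The flow~$q_a$ satisfies
\begin{equation}\label{eq:friction}
 p_u-p_v=R_aq_a|q_a| .
\end{equation}
Let $q=|q_a|>0$ and parameterize the pipe by $[0,1]$ in the direction of the flow. The catalog of energy equations is
\begin{align}
 q\,e'&=R_aq^3-\kappa_ag(e),\tag{M1}\label{M1}\\
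 q\,e'&=-\kappa_ag(e),\tag{M2}\label{M2}\\
 e'&=0.\tag{M3}\label{M3}
\end{align}
All our results hold with either \eqref{M1} or \eqref{M2} as the reference model. We denote its outlet value for the inlet value $e\ge0$ by $\Phi_a(e,q)$.

\begin{lemma}\label{lem:pipe}
The function $\Phi_a$ is nondecreasing in both arguments and $1$-Lipschitz in~$e$. It is at least as large for \eqref{M1} as for \eqref{M2}, and
\begin{equation}\label{eq:pipe1}
 0\le\Phi_a\le e+R_aq^2,\qquad 0\le\partial_q(q\Phi_a)\le2e+4R_aq^2 .
\end{equation}
If $e\le1$ and $R_aq^2\le1$, then
\begin{equation}\label{eq:pipe2}
 q\,|\Phi_a-e|\le R_aq^3+\kappa_ag(2),\qquad \Phi_a\le q/\kappa_a+R_aq^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $g$ is increasing on $[0,\infty)$ with $g(0)=0$ and $g(e)\ge e$. The comparison principle and $\exp(-\kappa_a/q)\le q/\kappa_a$ give all claims except those on the dependence on~$q$. For these, let $y$ be the solution along the pipe, and let $\chi=1$ for \eqref{M1} and $\chi=0$ for \eqref{M2}. Then $\omega=q\,\partial_qy$ solves
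\[
 \omega'=2\chi R_aq^2+\frac{\kappa_a}{q}\bigl(g(y)-g'(y)\,\omega\bigr),\qquad\omega(0)=0 .
\]
Since $0\le g(y)\le yg'(y)$ and $y\le e+R_aq^2$, zero is a subsolution and $x\mapsto e+R_aq^2+2R_aq^2x$ is a supersolution. Now use $\partial_q(q\Phi_a)=\Phi_a+\omega(1)$.
\end{proof}

\subsection{Nodes}

Mass is conserved at every node. Given~$d$, mass conservation and~\eqref{eq:friction} have a unique solution $q(d)$ on~$G$, namely the flow that minimizes $\sum_aR_a|q_a|^3$; see~\cite{Collins}. Water moves towards lower pressure. Hence $q(d)$ is acyclic, $|q_a(d)|\le D$, the highest pressure is attained at~$s$, and the lowest one is attained at a consumer. Moreover, for $\lambda>0$,
\begin{equation}\label{eq:hyd}
 q(\lambda d)=\lambda q(d),\qquad |q_a(d)-q_a(d')|\le\|d-d'\|_1 .
\end{equation}
The inequality holds because $q(d)-q(d')$ moves towards lower values of $p(d)-p(d')$ and is thus an acyclic flow with total supply at most $\|d-d'\|_1$.

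Mixing is perfect. The energy~$e_v$ of a node $v\ne s$ is the flow-weighted mean of the energies arriving there, and it is the inlet value of all pipes that carry water away from~$v$. At the depot we have $e_s=1$.

\subsection{Depot, Consumers, and Objective Function}

Consumer~$j$ has a demand $P_j>0$, does not increase the pressure, and satisfies
\begin{equation}\label{eq:consumer}
 d_j(e_{c_j}-\ebf)=P_j,\qquad e_{c_j}\ge\eff .
\end{equation}
The depot uses waste heat $\Pw\in[0,\Pw^+]$, heat from gas $\Pg\ge0$, and pumping power~$\Pp$, where
\[
 \Pw+\Pg=D(1-e_r),\qquad \Pp=D(p_s-p_r).
\]
The cost is $C_{\mathrm p}\Pp+C_{\mathrm g}\Pg$ with fixed positive prices. Waste heat is free, as in the computations of~\cite{DMRS}.

A \emph{point} consists of flows, pressures, powers, nodal energies $e_v\ge0$, and pipe outlet energies $e_a^{\mathrm{out}}\ge0$ that satisfy all the above conditions except, possibly, the energy equations of the pipes.

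\section{Error Measures}\label{sec:error}

We work with two error measures. The first one is the exact error measure of~\cite{DMRS}, evaluated at the pipe outlets.

\begin{definition}
For a point and a pipe~$a$ that carries water away from a node~$u$, let $\nu_a=|e_a^{\mathrm{out}}-\Phi_a(e_u,|q_a|)|$. If $q_a=0$, let $\nu_a=0$. The point is $\eps$-feasible if the average of~$\nu_a$ over all forward and backward pipes is at most~$\eps$.
\end{definition}

The second measure depends only on the consumer flows. For a flow~$q$ on~$G$ and $\tilde e\in[0,\infty)^V$, define the residuals
\[
 b_v(q,\tilde e)=\sum_{a\text{ carries water from some }u\text{ to }v}
 |q_a|\bigl(\tilde e_v-\Phi_a(\tilde e_u,|q_a|)\bigr),\qquad v\in V .
\]
The exact energies $e(d)$ are obtained from $e_s=1$ and $b(q(d),e)=0$ in the order of decreasing pressure. At nodes $v\neq s$ without inflow we set $e_v=0$. The heat lost on the way to consumer~$j$ and the heat delivered to it are
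\[
 \ell_j(d)=d_j\bigl(1-e_{c_j}(d)\bigr),\qquad h_j(d)=\Delta d_j-\ell_j(d).
\]

\begin{definition}
The mismatch of $d>0$ is $\mu(d)=\sum_j|h_j(d)-P_j|$. We call $d$ a stationary state if $\mu(d)=0$.
\end{definition}

The lossless model~\eqref{M3} predicts the flows $d^0_j=P_j/\Delta$. Their mismatch is $\mu(d^0)=\|\ell(d^0)\|_1$. For~\eqref{M2}, this is the total heat loss of the forward-flow part at these flows.

\begin{lemma}\label{lem:stab}
For $d>0$ and $\tilde e\ge0$ with $\tilde e_s=1$ we have
\[
 \sum_jd_j\,|\tilde e_{c_j}-e_{c_j}(d)|\le\|b(q(d),\tilde e)\|_1 .
\]
In particular, every point satisfies $\mu(d)\le\sum_{a\in A}|q_a|\nu_a$.
\end{lemma}

\begin{proof}
Let $Q_v$ be the inflow of $v\ne s$ and let $x_v=|\tilde e_v-e_v(d)|$, so that $x_s=0$. Since $\Phi_a$ is $1$-Lipschitz in~$e$, we have $Q_vx_v\le|b_v|+\sum_a|q_a|x_u$, where the sum ranges over the same pipes as in~$b_v$. Sum over $v\ne s$. As $Q_v$ equals the outflow of~$v$ into pipes and consumers, the pipe terms cancel. For the nodal energies of a point, the mixing equations give $\|b\|_1\le\sum_a|q_a|\nu_a$, and the left-hand side is $\mu(d)$ by~\eqref{eq:consumer}.
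\end{proof}

As is customary for numerical fixed-point problems, we say that a problem is in \PPAD{} if it reduces in polynomial time to a \PPAD-complete problem.

\begin{lemma}\label{lem:member}
On $\{d>0:D\le\bar D\}$, the map~$h$ is Lipschitz in the $1$-norm with constant $7mE$, where $E=1+\bar D^2\sum_aR_a$. Every network has a stationary state. Given a network and a rational $\tau>0$, computing $d$ with $\mu(d)\le\tau$ is in \PPAD.
\end{lemma}

\begin{proof}
By~\eqref{eq:pipe1}, all exact energies are at most~$E$, and
\begin{equation}\label{eq:blip}
 \|b(q,\tilde e)-b(q',\tilde e)\|_1\le6E\|q-q'\|_1
\end{equation}
for $\tilde e\le E$ and flows bounded by~$\bar D$. This includes flow reversals, because the contribution of a pipe tends to zero with its flow. Lemma~\ref{lem:stab} with $\tilde e=e(d')$ and~\eqref{eq:hyd} now give the Lipschitz bound.

For \eqref{M2}, Lemma~\ref{lem:stab} with $\tilde e\equiv1$ shows $\ell_j\le H\coloneqq g(1)\sum_a\kappa_a$. By Lemma~\ref{lem:pipe}, this bound also holds for~\eqref{M1}. Let $d_j^+=(P_j+H+1)/\Delta$, $\bar D=\sum_jd_j^+$, and $d_j^-=P_j/(2E)$. On the box $[d^-,d^+]$ we have $h_j>P_j$ if $d_j\ge d_j^+-1$, and $h_j<P_j$ if $d_j\le2d_j^-$. Consider the projection of $d+P-h(d)$ onto the box. If this map moves~$d$ by at most $\min\{1,\tau/K,\min_jd_j^-\}$ in each coordinate, then the projection is inactive and $\mu(d)\le\tau$. In particular, Brouwer's theorem yields a stationary state.

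Next, $h(d)$ can be evaluated to $k$ bits in time polynomial in~$k$ and the input length. Approximate $q(d)$ by the ellipsoid method and set all flows below the accuracy to zero. The remaining flows have the correct signs and are thus acyclic. Solve $b=0$ for these flows in topological order, using the closed formula for~$\Phi_a$; see~\cite[Lemma~1]{DMRS}. The resulting error is bounded by~\eqref{eq:blip} and Lemma~\ref{lem:stab}.

We can therefore interpolate rounded values of the projected map on an exponentially fine simplicial grid. The interpolant is uniformly close to that map, is computable in polynomial time at rational points, and has a Lipschitz constant of polynomial bit length. Finding a point with small displacement for such a self-map of a box is in \PPAD{} by~\cite[Proposition~2.2]{EY}.
\end{proof}

\section{Networks with Prescribed Heat Losses}\label{sec:real}

In a \emph{circuit}, every gate forms either a linear combination of earlier values or the positive part $t_+=\max\{t,0\}$ of an earlier value. A circuit has size at most~$B$ if $B\ge2$ bounds the numbers of inputs and gates as well as the absolute values of all numerators and denominators of its coefficients. An \emph{affine circuit} may also use the constant~$1$. Absolute values and minima of two numbers are computed by circuits of constant depth.

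Throughout this section, $F\colon\mathbb R^K\to\mathbb R^K$ is computed by a circuit of fixed depth and size at most~$B$, and
\begin{equation}\label{eq:range}
 0\le F_j(d)\le d_j/2\qquad\text{for all }d>0 .
\end{equation}
We call a positive quantity \emph{polynomial} if it lies between $B^{-O(1)}$ and $B^{O(1)}$, where the exponents may depend on the depth. Our goal is a network with $\ell\approx F$. It will mix the flow~$d_j$ of hot water with the flow
\[
 X_j=\frac{d_jF_j}{d_j-F_j}\in[0,d_j]
\]
of cold water, which results in the energy $d_j/(d_j+X_j)=1-F_j/d_j$.

\subsection{Computing with Friction}

Let $\sigma(x)=\operatorname{sign}(x)\sqrt{|x|}$, and note that
\begin{equation}\label{eq:holder}
 |\sigma(x)-\sigma(x')|\le2|x-x'|^{1/2}.
\end{equation}
In terms of the \emph{conductance} $k_a=R_a^{-1/2}$, Equation~\eqref{eq:friction} reads $q_a=k_a\sigma(p_u-p_v)$.

A \emph{control graph} is an acyclic digraph with input nodes $s,o,c_1,\dots,c_K$ and arc weights $k_{uv}>0$. The incoming weights of every other node sum to at least one. The \emph{level} of a node is the length of a longest path ending there. The \emph{ideal pressures} are defined successively by
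\begin{equation}\label{eq:ideal}
 \hat p_s=D^2,\quad\hat p_o=0,\quad\hat p_{c_j}=-d_j^2,\qquad
 \sum_uk_{uv}\,\sigma(\hat p_u-\hat p_v)=0 .
\end{equation}
The last equation is mass conservation at~$v$ with the outgoing arcs ignored.

\begin{lemma}\label{lem:control}
Let $\alpha\le1$ be polynomial. One can construct in time $B^{O(1)}$ a control graph with a bounded number of levels and polynomial weights, non-input nodes~$v_j^\pm$, and a polynomial $\Lambda\le1$ such that
\[
 \bigl|\sigma(\hat p_{v_j^\pm})/\Lambda\mp X_j(d)\bigr|\le\alpha
 \qquad\text{for all }j\text{ and all }d>0\text{ with }D\le B .
\]
\end{lemma}

\begin{proof}
We make three approximations, each with error at most $\alpha/3$.

\emph{Step 1.} The piecewise linear interpolant of $z/(1-z)$ on a uniform grid in $[0,1/2]$ has the form $\sum_ia_i(z-z_i)_+$. For a small polynomial grid width, $\sum_ia_i(F_j-z_id_j)_+$ thus approximates~$X_j$. This is a circuit of bounded depth and polynomial size. Its values are bounded by $B_1D/2$ for a polynomial $B_1\ge1$.

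\emph{Step 2.} Let $\psi(y,y')=\sigma(y|y|+y'|y'|)$. We simulate the circuit from the inputs $D,-d_1,\dots,-d_K$, using only gates that apply~$\psi$ to two \emph{nonnegative} linear combinations of earlier values. As $\psi(y,0)=y$, we obtain $d_j=D+\sum_{i\ne j}(-d_i)$ and $-D=\sum_i(-d_i)$. Since $\psi$ is odd, every value can then be computed together with its negative. All linear combinations are therefore available.

For the positive part, let $|t|\le B_1D$, $0<\eta\le1/(4B_1)$, and $y_\pm=\eta(t\pm\eta D)$. Then $|y_\pm|\le D/2$, and Taylor expansion of the square root gives
\[
 \psi(D,y_+)-\psi(D,y_-)=\frac1D\int_{y_-}^{y_+}|y|\,\mathrm dy+O(\eta^4B_1^4D)
 =2\eta^3|t|+O(\eta^4B_1^4D).
\]
Thus we obtain $t_+=(t+|t|)/2$ with error $O(\eta B_1^4D)$. These errors are amplified only by the coefficients from Step~1. A small polynomial~$\eta$ therefore gives the required accuracy and keeps all arguments~$t$ below $B_1D$ in absolute value. By inserting identity gates, we arrange the new gates in a bounded number~$k$ of layers, each of which reads only the preceding one.

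\emph{Step 3.} Write $y_v=\sigma(\hat p_v)$. At the nodes $s,c_1,\dots,c_K$, these are the inputs of Step~2. Suppose that $v$ has arcs of weights $\lambda a_i$ from nodes~$u_i$ and an arc of weight one from~$o$. Then $y_v=\lambda\sum_ia_i\sigma(\hat p_{u_i}-\hat p_v)$, and~\eqref{eq:holder} implies $|y_v-\lambda\sum_ia_iy_{u_i}|\le2\lambda\|a\|_1|y_v|$. For $\lambda\|a\|_1\le1/4$ it follows that
\begin{equation}\label{eq:sum}
 \Bigl|y_v/\lambda-\sum_ia_iy_{u_i}\Bigr|\le4\lambda\|a\|_1^2\max_i|y_{u_i}| .
\end{equation}
If instead $v$ has just two incoming arcs, of weights $3$ and~$4$, from $u$ and~$u'$, then $\hat p_v=(9\hat p_u+16\hat p_{u'})/25$. This means $y_v=\psi(3y_u/5,4y_{u'}/5)$.

Two nodes of the first kind and one of the second kind thus compute $\lambda$~times any gate of Step~2, up to the error~\eqref{eq:sum} in its arguments. The gates are positively homogeneous, so we divide the signals of layer~$i$ by~$\lambda^i$. On polynomially bounded sets, the gates are H\"older continuous with exponent $1/2$ and polynomial constants. The final error is thus at most $B^{O(1)}\lambda^{2^{-k}}$, where the first factor does not depend on~$\lambda$. Choose a small polynomial~$\lambda$ and $\Lambda=\lambda^k$.
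\end{proof}

\subsection{From Small Flows to Large Losses}

The ideal pressures are accurate only if each level carries much less water than the preceding one. The output flows are then far too small to cool a consumer directly. We therefore split $d_j$ into $N$ parallel streams and send one flow of size $X_j/N$ across all of them, cooling it between consecutive crossings.

\begin{theorem}[Realization]\label{thm:real}
Let $F$ be computed by a circuit of fixed depth and size at most~$B$, and let \eqref{eq:range} hold. One can construct in time $B^{O(1)}$ a forward-flow part with $K$ consumers and polynomial data $R_a,\kappa_a$ such that, for all $d>0$ with $D\le B$,
\[
 \|\ell(d)-F(d)\|_1\le\frac1B,\qquad
 \max_a|q_a(d)|\le\frac{6K(\|d\|_\infty+1)}{m},
\]
and all pressure differences are at most $B^{-2}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:control} with $\alpha=B^{-2}/C_0$ for a large constant~$C_0$. Let $\bar k$ be the highest level and let $W$ be the sum of all weights plus~$2K$. Set $\rho=(\alpha\Lambda)^2/(B^2W)$. Choose a polynomial integer~$N$ that exceeds $B/\alpha$, $1/(\Lambda\rho^{\bar k+1})$, and the number of arcs plus~$2K$.

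\emph{Step 1: The network.} We add nodes $v_{j,i}$ for $j\le K$ and $i\le N$ to the control graph and install the following pipes.
\begin{center}
\begin{tabular}{lll}
\hline
Type & Position & Conductance\\
\hline
supply & $KN$ copies of $(s,o)$ & $1/(KN)$\\
feed & $(o,v_{j,i})$ & $1/\rho$\\
drain & $(v_{j,i},c_j)$ & $1/N$\\
cooling & $(v_{j,i},v_{j,i+1})$, $i<N$ & $4BN^3/(\alpha\rho)$\\
control & arcs $(u,v)$ of the control graph & $\rho^{\operatorname{level}(v)}k_{uv}$\\
control & $(v_j^+,v_{j,1})$ and $(v_{j,N},v_j^-)$ & $1/(\Lambda N)$\\
\hline
\end{tabular}
\end{center}
Normalize the true pressures by $p_o=0$. All flows are at most~$B$, so $|p_{v_{j,i}}|\le\rho^2B^2$. The supply pipes carry at most~$D$ in total, so $p_s\le B^2$. At a consumer node of lowest pressure, no pipe carries water away. One of its drain pipes therefore carries at most $B/N$, and its pressure is at least $-2B^2$. Hence $|\sigma(p_u-p_v)|\le2B$ for all nodes $u,v$. In particular, the control pipes carry a total of at most $2BW\rho\le\alpha$.

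\emph{Step 2: The control graph works.} Mass conservation at~$s$ gives $\sigma(p_s)=D+O(BW\rho)$. By~\eqref{eq:holder}, each drain pipe of consumer~$j$ carries $(-\sigma(p_{c_j})+O(B\rho))/N$. Mass conservation at~$c_j$ then gives $-\sigma(p_{c_j})=d_j+O(BW\rho)$. Thus
\begin{equation}\label{eq:close}
 p_v=\hat p_v+O(B^2W\rho)
\end{equation}
at all input nodes.

At any other node~$v$ of the control graph, divide the mass balance by $\rho^{\operatorname{level}(v)}$. This yields
\[
 \Bigl|\sum_uk_{uv}\,\sigma(p_u-p_v)\Bigr|\le2BW\rho .
\]
The slope of~$\sigma$ is at least $1/(4B)$ on $[-4B^2,4B^2]$, and the weights sum to at least one. So $p_v$ is within $8B^2W\rho$ of the zero of $x\mapsto\sum_uk_{uv}\sigma(p_u-x)$. This zero is monotone in the~$p_u$ and commutes with adding a constant to all of them. It is therefore $1$-Lipschitz in the maximum norm. Induction over the levels proves~\eqref{eq:close} on the whole control graph.

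Since $B^2W\rho=(\alpha\Lambda)^2$, Lemma~\ref{lem:control} and~\eqref{eq:holder} show that both $(v_j^+,v_{j,1})$ and $(v_{j,N},v_j^-)$ carry $(X_j+O(\alpha))/N$.

\emph{Step 3: The cross flow is uniform.} Fix~$j$. Denote the last two flows by $x_0$ and~$x_N$, and the flows in the cooling pipes by $x_1,\dots,x_{N-1}$. The pressures at $v_{j,1},\dots,v_{j,N}$ differ by at most $N(\alpha\rho/(4N^3))^2$. By~\eqref{eq:holder}, the feed flows differ from each other by at most $\alpha/(2N^2)$, and so do the drain flows. Now $x_i-x_{i-1}$ is the $i$th feed flow minus the $i$th drain flow. These increments thus differ by at most $\alpha/N^2$, and their mean is $(x_N-x_0)/N=O(\alpha/N^2)$. Consequently,
\begin{equation}\label{eq:flows}
 Nq_a=\begin{cases}
 d_j+O(\alpha)&\text{for feed and drain pipes},\\
 X_j+O(\alpha)&\text{for cooling pipes}.
 \end{cases}
\end{equation}

Replace every control pipe by $\lceil2BNk_a\rceil$ equal parallel pipes with the same total conductance. No pressure changes. There are now at most $2N$ control pipes, and each carries at most $1/N$. Hence $m\le6KN$ and, for large~$C_0$, every flow is at most $(\|d\|_\infty+1)/N$ in absolute value. This proves the flow bound.

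\emph{Step 4: The heat losses.} Multiplying all resistances by a common factor does not change the flows. We use a polynomial factor that makes all pressure differences at most $\alpha/(mB)\le B^{-2}$. Let $\kappa_a=mB^2/\alpha$ for the cooling pipes and $\kappa_a=\alpha/m$ for all others.

We apply Lemma~\ref{lem:stab} with $\tilde e=1-F_j/d_j$ at $c_j,v_{j,1},\dots,v_{j,N}$ and $\tilde e=1$ elsewhere. To estimate the residuals, we modify them in three steps. First, replace $\Phi_a$ by zero on the cooling pipes and by the inlet value on all other pipes. By~\eqref{eq:pipe2}, this changes~$b$ by $O(\alpha)$ in the $1$-norm. Second, omit the control pipes, which changes~$b$ by at most~$\alpha$. Third, omit the error terms in~\eqref{eq:flows}. The contribution of a pipe is now $1$-Lipschitz in its flow, also across zero, so this changes~$b$ by $O(K\alpha)$.

After these modifications, the residual at $v_{j,i}$ for $i\ge2$ is
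\[
 \frac{d_j}N\Bigl(-\frac{F_j}{d_j}\Bigr)+\frac{X_j}N\Bigl(1-\frac{F_j}{d_j}\Bigr)=0 .
\]
At $v_{j,1}$ it is at most $d_j/N$ in absolute value, and at all other nodes it vanishes. Therefore,
\[
 \|\ell(d)-F(d)\|_1=\sum_jd_j|\tilde e_{c_j}-e_{c_j}(d)|\le O(K\alpha)+B/N\le1/B
\]
for large~$C_0$, because $K\le B$.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We first construct a hard fixed-point problem of constant depth and then transfer it to networks. We write $[t]=\min\{1,t_+\}$ and denote the mean over $j=1,\dots,J$ by $\avg_j$.

\subsection{A Fixed-Point Problem with a Sharp Threshold}

An instance of \textsc{Pure-Circuit} has $n$ variables, each of which is an output of exactly one gate. One has to assign values in $\{0,1,\bot\}$ subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is~$1$ if both inputs are~$0$, and it is~$0$ if some input is~$1$.
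\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is \PPAD-complete~\cite{DFHM}. We define $f\colon\mathbb R^n\to[0,1]^n$ as follows. The output of a NOR gate with inputs $i,k$ gets the component $[2-3x_i-3x_k]$. The outputs of a PURIFY gate with input~$i$ get $[4x_i-1]$ and $[4x_i-2]$.

\begin{lemma}\label{lem:pure}
Let $\|f(x)-x\|_\infty\le\theta\le1/10$. Assign $0$ to variable~$i$ if $x_i\le\theta$, assign $1$ if $x_i\ge1-\theta$, and assign $\bot$ otherwise. This solves the instance.
\end{lemma}

\begin{proof}
If $f_i(x)\in\{0,1\}$, then variable~$i$ receives this value. All coordinates are at least $-1/10$. For a NOR gate, $x_i+x_k\le1/5$ if both inputs receive~$0$, and $x_i+x_k\ge4/5$ if one receives~$1$. The output component is then $1$ or~$0$, respectively. For a PURIFY gate, the first component is~$1$ if $x_i\ge1/2$, and the second is~$0$ if $x_i\le1/2$. Both are~$0$ if $x_i\le1/10$, and both are~$1$ if $x_i\ge9/10$.
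\end{proof}

To spread the residual $f(x)-x$ over many coordinates, we use a standard consequence of limited independence; see~\cite{DGJSV} for quantitative results of this type. Let $Z$ be a standard normal variable.

\begin{lemma}\label{lem:gauss}
For every fixed $\alpha>0$ there is an integer~$k$ for which one can construct, in time polynomial in~$n$, vectors $\xi_1,\dots,\xi_J\in\frac1k\{-k^2,\dots,k^2\}^n$ with
\[
 \bigl|\avg_j\chi(\langle\xi_j,y\rangle)-\mathbb E\chi(Z)\bigr|\le\alpha
\]
for all $y$ with $\|y\|_2=1$ and all $1$-Lipschitz functions~$\chi$.
\end{lemma}

\begin{proof}
Take $nk^2$ uniform signs that are $k$-wise independent on a uniform sample space of polynomial size~$J$; see~\cite{ABI}. Each coordinate of~$\xi_j$ is the sum of $k^2$ of these signs, divided by~$k$. Then $\langle\xi_j,y\rangle$ is a signed sum whose coefficients have Euclidean norm one and are bounded by $1/k$. Its first $k$ moments agree with those for independent signs. By the central limit theorem and Khintchine's inequality, each moment tends to that of~$Z$ as $k\to\infty$, along any sequence of choices of $n$ and~$y$. This implies weak convergence and, as the second moments are bounded, convergence in the Wasserstein-$1$ distance. So the claim cannot fail for all~$k$.
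\end{proof}

In the next lemma, the point $z=0$ has residual at most~$\beta J$. Any constant improvement on this bound reveals a solution.

\begin{lemma}\label{lem:robust}
For every $\gamma\in(0,1)$ there is a rational $\beta\in(0,1)$ with the following property. From a \textsc{Pure-Circuit} instance one can construct in polynomial time an affine circuit $\varphi\colon[0,1]^J\to[0,1]^J$ of constant depth and polynomial size such that
\begin{enumerate}
\item[(a)] $\|\varphi(z)\|_1\le\beta J$ for all~$z$, and
\item[(b)] every rational~$z$ with $\|z-\varphi(z)\|_1\le(1-\gamma)\beta J$ yields a solution of the instance in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma'=\gamma/4$. Choose an integer $M\ge1$ so large that $T=M\,\mathbb E|Z|$ and $\beta_0=\mathbb P(Z>T)$ satisfy
\begin{equation}\label{eq:tail}
 \mathbb E\bigl(|Z|-(1+\gamma')T\bigr)_+\le\gamma'T\beta_0 .
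\end{equation}
This is possible by the decay of the Gaussian tail. Fix a rational~$\beta$ with $\beta_0<\beta<(1+\gamma/2)\beta_0$. Let $\zeta>0$ be a small rational constant and apply Lemma~\ref{lem:gauss} with $\alpha=\zeta^2/M$. Define
\[
 x=\frac n\zeta\avg_jz_j\xi_j,\qquad y=f(x)-x,\qquad
 \varphi_j(z)=\Bigl[\frac{10}\zeta\bigl(\langle\xi_j,y\rangle-M\avg_i|\langle\xi_i,y\rangle|\bigr)\Bigr].
\]

If $y=0$, then $\varphi(z)=0$. Otherwise, let $Y_j=\langle\xi_j,y\rangle/\|y\|_2$. We have $|M\avg_j|Y_j|-T|\le\zeta$. Hence $\varphi_j=0$ unless $Y_j>T-\zeta$. If $\|y\|_2>1/10$, then also $\varphi_j=1$ whenever $Y_j\ge T+2\zeta$. Testing with ramps of width~$\zeta$ in Lemma~\ref{lem:gauss} shows that each of these two inequalities for~$Y_j$ holds for a fraction of the indices that is within $3\zeta$ of~$\beta_0$. This proves~(a) for small~$\zeta$.

Now suppose that $\|y\|_2>1/10$. Then $\avg_j\varphi_jY_j\ge(T-\zeta)(\beta_0-3\zeta)$. On the other hand, $\langle x,y\rangle=\langle f(x)-y,y\rangle\le\sqrt n\,\|y\|_2$ implies $\avg_jz_jY_j\le\zeta$. Since $|\varphi_j-z_j|\le1$, we also have
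\[
 (\varphi_j-z_j)Y_j\le(1+\gamma')T\,|\varphi_j-z_j|+\bigl(|Y_j|-(1+\gamma')T\bigr)_+ .
\]
Averaging and using Lemma~\ref{lem:gauss} and~\eqref{eq:tail}, we obtain
\[
 \avg_j|\varphi_j-z_j|\ge\frac{(T-\zeta)(\beta_0-3\zeta)-2\zeta-\gamma'T\beta_0}{(1+\gamma')T}.
\]
As $\zeta\to0$, the right-hand side tends to
\[
 \frac{1-\gamma'}{1+\gamma'}\,\beta_0>(1-\gamma/2)\beta_0>(1-\gamma)\beta .
\]
For small~$\zeta$, every~$z$ as in~(b) thus has $\|y\|_2\le1/10$, and Lemma~\ref{lem:pure} applies to~$x$.
\end{proof}

\subsection{Transfer to Networks}

From now on, all consumers have the demand $P_j=\Delta$. Thus $d^0=(1,\dots,1)$, and the inequality in~\eqref{eq:consumer} is equivalent to $d_j\le\dmax$. We fix a rational $w\in(0,1/4]$ with $1+3w\le\dmax$. In Theorem~\ref{thm:real}, we always take $B>K\max\{4,\dmax\}$ and $B$ above a sufficiently large constant.

We complete the networks as follows. All consumers discharge into one node, which is joined to~$r$ by $m$ parallel pipes with $R_a=B^{-4}$ and $\kappa_a=1/(mB)$.

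\begin{lemma}\label{lem:complete}
In such a network, every $\eps$-feasible point satisfies $D\le B$,
\[
 \mu(d)=O(\eps K),\qquad\text{and}\qquad \Pw+\Pg=\Delta D+O(\eps K+1/B).
\]
Every stationary state with $\|d\|_\infty\le\dmax$ extends to a $0$-feasible point with $\Pp\le2/B$.
\end{lemma}

\begin{proof}
An $\eps$-feasible point has $\|d\|_\infty\le\dmax$ and $\sum_a\nu_a\le2m\eps$. Lemma~\ref{lem:stab} and the flow bound of Theorem~\ref{thm:real} give $\mu(d)\le12(\dmax+1)K\eps$. Each backward pipe carries $D/m$, so~\eqref{eq:pipe2} implies $D|e_r-\ebf|\le2\eps D+O(1/B)$.

For the last claim, use the exact energies and note that $e_r\le\ebf+B^{-2}\le1$. The pressure drop in each part of the network is at most~$B^{-2}$, so $p_s-p_r=2B^{-2}$ is admissible.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\varphi\colon[0,1]^J\to[0,1]^J$ be an affine circuit of fixed depth, and let $K=3J$. For $d>0$, set
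\[
 t=\frac1{2J}\sum_{j>J}d_j,\qquad z_j=\Bigl[\frac{d_j-t}{wt}\Bigr]\quad(j\le J).
\]
For every $B$ above a polynomial in the size of~$\varphi$, one can construct in time $B^{O(1)}$ a network as above with the following properties.
\begin{enumerate}
\item[(a)] $\mu(d^0)\le\Delta w\|\varphi(0)\|_1+1/B$.
\item[(b)] If $\mu(d)\le\Delta K$, then $\Delta w\|z-\varphi(z)\|_1\le\mu(d)+1/B$.
\item[(c)] Every stationary state has $t=1+O(1/(JB))$ and $\|d\|_\infty\le1+3w$. In particular, a $0$-feasible point exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_j=\min\{d_j/2,\Delta wt\varphi_j(z)\}$ for $j\le J$ and $F_j=0$ for $j>J$. We have $tz_j=\min\{t,(d_j-t)_+/w\}$. Replacing the constant~$1$ in~$\varphi$ by~$t$ gives a circuit that maps $(tz,t)$ to $t\varphi(z)$. So Theorem~\ref{thm:real} applies to~$F$, and (a) follows at once.

For~(b), we first exclude $D>B$. In this case let $\hat d=Bd/D$. By~\eqref{eq:hyd} and Lemma~\ref{lem:pipe}, $e(d)\ge e(\hat d)$. Since $\|F(\hat d)\|_1\le\Delta B/8$, we get
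\[
 \sum_jh_j(d)\ge\frac DB\Bigl(\frac78\Delta B-\frac1B\Bigr)>2\Delta K ,
\]
which contradicts $\mu(d)\le\Delta K$. Hence $D\le B$, and
\begin{equation}\label{eq:mis}
\begin{split}
 \mu(d)+\frac1B&\ge\sum_{j\le J}|\Delta(d_j-1)-F_j|+2\Delta J|t-1|\\
 &\ge\sum_{j\le J}|\Delta(d_j-t)-F_j|+\Delta J|t-1| .
\end{split}
\end{equation}
We claim that $|\Delta(d_j-t)-F_j|\ge\Delta wt\,|z_j-\varphi_j(z)|$. If $F_j=\Delta wt\varphi_j(z)$, this holds because $[\,\cdot\,]$ is the projection onto $[0,1]$. Otherwise $d_j\le2wt\le t/2$, and the left-hand side is at least $\Delta t/2\ge\Delta wt$. Now (b) follows from~\eqref{eq:mis} and $w\|z-\varphi(z)\|_1\le J$.

For a stationary state, \eqref{eq:mis} gives the bound on~$t$. Moreover, $\Delta(d_j-1)\le F_j+1/B\le3\Delta w$. Lemmas~\ref{lem:member} and~\ref{lem:complete} complete the proof of~(c).
\end{proof}

\subsection{Stationary States}

These lemmas combine to the main result.

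\begin{theorem}[Sharp threshold]\label{thm:sharp}
Given a network with one depot and a rational $\tau>0$, computing consumer flows~$d$ with $\mu(d)\le\tau$ is \PPAD-complete. For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that it remains \PPAD-hard for instances with
\[
 \tau\ge(1-\gamma)\,\mu(d^0)\qquad\text{and}\qquad\tau\ge c_\gamma\sum_jP_j ,
\]
identical consumers, and data $R_a,\kappa_a$ between $m^{-O(1)}$ and $m^{O(1)}$.
\end{theorem}

The factor $1-\gamma$ cannot be replaced by one, since $d^0$ is then a solution.

\begin{proof}
Membership is part of Lemma~\ref{lem:member}. We may assume that $\gamma$ is rational. Apply Lemma~\ref{lem:robust} with $\gamma/2$ and set $S=\Delta w\beta J$. Then apply Lemma~\ref{lem:embed} with a polynomial $B\ge4/(\gamma S)$, and note that $m\ge N\geq B$ in the proof of Theorem~\ref{thm:real}. Let $\tau=(1-\gamma)(S+1/B)$. Part~(a) of both lemmas gives $\tau\ge(1-\gamma)\mu(d^0)$. The second inequality holds with $c_\gamma=(1-\gamma)w\beta/3$.

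We have $\tau+1/B\le(1-\gamma/2)S\le\Delta K$. If $\mu(d)\le\tau$, Lemma~\ref{lem:embed}(b) thus yields $\|z-\varphi(z)\|_1\le(1-\gamma/2)\beta J$. By Lemma~\ref{lem:robust}(b), we obtain a solution of the \textsc{Pure-Circuit} instance.
\end{proof}

The next theorem covers the tolerance of~\cite{DMRS}. It also shows that the difficulty persists if one measures the distance to a solution instead of a residual.

\begin{theorem}[Constant average error]\label{thm:average}
There is a constant $\eps>0$ such that the following tasks are \PPAD-hard for networks with one depot that are known to have a $0$-feasible point.
\begin{enumerate}
\item[(a)] Compute the consumer flows of an $\eps$-feasible point up to a prescribed inverse polynomial rounding error.
\item[(b)] Compute $d$ with $\|d-d^*\|_1\le\eps\|d^*\|_1$ for some stationary state~$d^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(a), take the instances of Theorem~\ref{thm:sharp} with $\gamma=1/2$. They have $0$-feasible points by Lemma~\ref{lem:embed}(c). Since $\tau\ge c_\gamma\Delta K$, Lemma~\ref{lem:complete} gives a constant~$\eps$ for which every $\eps$-feasible point has $\mu(d)\le\tau/2$. By Lemma~\ref{lem:member}, $\mu$ has a polynomial Lipschitz constant on $\{D\le2B\}$. Sufficiently accurate positive rational approximations of~$d$ therefore have mismatch at most~$\tau$.

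For~(b), we let the consumers display encoded solutions. Let $I=2n$ and $\theta_i=(1+i/I)/20$ for $0\le i<I$. For $x\in[0,1]^n$, form the $i$th word from the $2n$ numbers
\[
 [20I(x_k-\theta_i)],\qquad[20I(1-x_k-\theta_i)],\qquad k=1,\dots,n .
\]
Each $x_k$ causes a fractional entry in at most one word, so at least half of the words are binary. If $\|f(x)-x\|_\infty\le1/20$, the zeros of each binary word determine a solution by Lemma~\ref{lem:pure}.

Take a binary linear code for words of length $2n$ that has length $O(n)$, can be constructed in polynomial time, and can be decoded in polynomial time from a fixed fraction of errors~\cite{Spi}. Each code bit is a parity. We extend it to fractional words as a piecewise linear function, with values in $[0,1]$, of the corresponding sum of entries. The list $\Psi(x)$ of all $I$ encodings is then computed by an affine circuit of constant depth.

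Apply Lemma~\ref{lem:embed} to $\varphi(x,x')=(f(x),\Psi(x))$. A stationary state~$d^*$ has $\|d^*\|_1=O(J)$ and defines $z=(x,x')$ with $\|z-\varphi(z)\|_1=O(1/B)$. In particular, $\|f(x)-x\|_\infty\le1/20$. Let $d$ be as in~(b). By Lemma~\ref{lem:embed}(c), the numbers $[(d_j-1)/w]$ for $n<j\le J$ approximate $\Psi(x)$ with total error $O(\eps J+1/B)$. For small~$\eps$ and large~$B$, rounding them brings the encoding of at least one binary word within the decoding radius. We decode all $I$ blocks and test the resulting assignments.
\end{proof}

\subsection{Operating Costs}

So far, the objective function has played no role. It makes the problem \NP-hard, because a network can have many stationary states with different losses.

\begin{theorem}[Inapproximability]\label{thm:cost}
There is a constant $\eps>0$ such that, for networks with one depot that have a $0$-feasible point, it is \NP-hard to distinguish between the following cases.
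\begin{enumerate}
\item[(i)] Some $0$-feasible point has $\Pg=0$.
\item[(ii)] Every $\eps$-feasible point has $\Pg\ge\frac w4\sum_jP_j$.
\end{enumerate}
Moreover, for every constant $\Gamma\ge1$ it is \NP-hard to find an $\eps$-feasible point whose cost is at most $\Gamma$ times the optimal cost over the $0$-feasible points.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $n$ variables and introduce one consumer for each of the $K=2n$ literals. Let $\bar\jmath$ be the negation of literal~$j$ and set
\begin{gather*}
 y_j=(d_j-d_{\bar\jmath})_+,\qquad
 U=\sum_{\text{clauses }C}\Bigl(D-\frac{4K}w\sum_{j\in C}y_j\Bigr)_+,\\
 F_j=\Delta w\min\{d_j,\ 4y_j/w+U\}.
\end{gather*}
Apply Theorem~\ref{thm:real} and complete the network as before. Let
\[
 H_1=\Delta n\Bigl(1+\frac1{1-w}\Bigr),\qquad H_2=\frac{2\Delta n}{1-w}\ge H_1+\Delta nw,\qquad
 \Pw^+=H_1+\frac{\Delta nw}4 .
\]

Suppose that a satisfying assignment exists. Set $d_j^*=1/(1-w)$ for true literals and $d^*_j=1$ for false ones. On the box $\|d-d^*\|_\infty\le w/4$ we have $d_j\le2$ for all literals, $y_j\ge w/2$ for true ones, and $y_j=0$ for false ones. Hence $U=0$, and
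\begin{equation}\label{eq:box}
 \Delta d_j-F_j(d)=\Delta d_j/d_j^* .
\end{equation}
For large~$B$, the continuous map with components $d_j^*\bigl(1+(\ell_j(d)-F_j(d))/\Delta\bigr)$ sends the box into itself. By~\eqref{eq:box}, its fixed points are stationary states. They satisfy $\Delta D=H_1+O(1/B)$ and $\|d\|_\infty\le1+3w$. Lemma~\ref{lem:complete} gives a $0$-feasible point with $\Pg=0$ and $\Pp\le2/B$.

Now suppose that the formula is unsatisfiable. For any~$d$, at most one of $y_j,y_{\bar\jmath}$ is positive. So some clause has $y_j=0$ for all of its literals, and thus $U\ge D$ and $F_j=\Delta wd_j$. Equation~\eqref{eq:box} now holds with $d_j^*=1/(1-w)$ for all~$j$, and the same argument gives a $0$-feasible point. Every $\eps$-feasible point satisfies $(1-w)\Delta D\ge\Delta K-\mu(d)-1/B$. By Lemma~\ref{lem:complete},
\[
 \Pg\ge H_2-\Pw^+-O(\eps n+1/B)\ge\frac{\Delta nw}2=\frac w4\sum_jP_j
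\]
for a small constant~$\eps$ and large~$B$.

In the first case the optimal cost is at most $2C_{\mathrm p}/B$. In the second case every $\eps$-feasible point costs at least $C_{\mathrm g}\Delta w/2$. The ratio exceeds $2\Gamma$ for large~$B$, and $\eps$ does not depend on this choice.
\end{proof}

Applied to a formula without clauses, the proof also gives a network with $2n$ consumers and at least $2^n$ stationary states for one supply temperature.

\subsection{What Does This Mean for Adaptive Methods?}

Unless all problems in \PPAD{} can be solved in polynomial time, no algorithm reaches a sufficiently small fixed average tolerance in polynomial time on all networks. This holds for every marking rule, discretization, and NLP solver. It also holds for methods that stop on an error estimator, as long as the estimator bounds the exact error measure up to a constant factor. A finite termination result such as that of~\cite{DMRS} can thus be strengthened to a polynomial bound only under assumptions on the network.

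Our results do not conflict with the good performance observed on networks with few cycles. The hard networks have many cycles, parallel pipes, nodes of high degree, and pipe data of very different sizes. They use the quadratic friction law at very small flows, and some of their pipes cool the water almost to soil temperature. The constants $\eps$ and~$c_\gamma$ are small and have not been optimized. Finally, as in~\cite{DMRS}, only the energy equations are relaxed. The proofs do not cover a constant tolerance in the hydraulic equations.

\section{Conclusion}\label{sec:concl}

We have determined the worst-case price of heat losses in stationary district heating networks with one depot. The mismatch of the lossless model is attained by a closed formula, every constant improvement on it is \PPAD-hard, and every positive tolerance is attainable in \PPAD. The cause is that friction, mixing, and cooling together can reproduce shallow ReLU networks.

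Two questions remain open. The first is whether a constant average error is still hard to achieve on planar networks with a bounded range of pipe types. The second is whether the same holds for a linear friction law, for which our control graph could compute only linear functions.

\end{document}
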